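# An elementary proof of the Benita–Mehlitz maximum principle in bilevel optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benita and Mehlitz proved a linearized Pontryagin Maximum Principle for optimistic bilevel problems in which the leader controls an ODE and the follower solves a finite-dimensional program depending on the final state. They assume continuously differentiable data, partial calmness, upper level regularity, the Mangasarian–Fromovitz condition at the lower level, and inner semicontinuity of the follower's solution mapping. We give a short, self-contained proof under the same hypotheses. It uses no nonsmooth analysis and no sensitivity theorem for the optimal value function. Varying the follower's variable in two directions leads to a linear inequality system, and one application of the Hahn–Banach theorem then yields the multipliers of both levels.

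*Keywords:* Bilevel optimal control, Pontryagin Maximum Principle, Partial calmness, Lagrange multipliers

## 1. Introduction and notations

The subject of this paper is the optimistic bilevel optimal control problem

$$
\begin{aligned}
Z(x,u,y):=F_0(x(T),y)+\int_0^T F_1(t,x(t),u(t),y)\,dt\ &\to\ \min_{x,u,y}\\
\dot x(t)&=F(t,x(t),u(t))\quad\text{a.e. }t\in[0,T]\\
x(0)&=x_0\\
G(t,u(t))&\le 0\quad\text{a.e. }t\in[0,T]\\
H(x(T))&=0\\
y&\in\Psi(x(T)),
\end{aligned}
\tag{1}
$$

in which $\Psi(z)$ is the set of global minimizers of

$$
f(z,y)\to\min_y,\qquad g(z,y)\le 0,\qquad h(z,y)=0. \tag{2}
$$

We work in the setting of Benita and Mehlitz [3]:

- $T>0$ and $x_0\in\mathbb R^n$ are given.
- The unknowns are $x\in W^n_{1,\infty}[0,T]$, $u\in L^m_\infty[0,T]$ and $y\in\mathbb R^k$. Local optimality refers to the norms of these spaces.
- All data are continuously differentiable. The functions $F_0,F_1,f$ are scalar, and $F,G,H,g,h$ have $n,r,s,p,q$ components, respectively.

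Our aim is a simple proof of the main result of that paper, [3, Theorem 4.1], which is restated as Theorem 4.1 below. Section 2 contains two short general lemmas. In Section 3 we show, under inner semicontinuity of $\Psi$ and two rank conditions, that partial calmness implies a linear inequality for directions. Section 4 dualizes this inequality and reads off the optimality conditions.

The proof in [3] moves the optimal value function of (2) into the objective, following Ye and Zhu [12]. It quotes the Lipschitz continuity of this function and an estimate of its Clarke subdifferential. It then derives a nonsmooth multiplier rule in Banach spaces, verifies the Kurcyusz–Robinson–Zowe condition through Volterra equations, identifies a multiplier from the dual of $W^n_{1,\infty}[0,T]$, and invokes a regularity result of Bonnans.

Related control problems are treated through the value function in [2, 11]; see [9] for a survey. For finite-dimensional bilevel programs, the derivations in [1, 4, 10] also rest on subdifferential estimates for that function. The self-contained account [10] reaches them by way of the extremal principle and its calculus rules.

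The proof given here requires neither a property of the value function beyond its definition nor a multiplier rule for nonlinear problems. Even the KKT conditions of (2) are an output. Apart from differential calculus and linear ODEs, we use only the contraction principle, the implicit function theorem, the Hahn–Banach theorem for a sublinear majorant, and the duality $L_1^*=L_\infty$.

Several ingredients are classical:

- Excluding strictly feasible descent directions and then dualizing is the scheme of Dubovitskii and Milyutin [5].
- Lemma 2.1 is an easy case of the Lyusternik–Graves theorem (cf. [8]), and Lemma 2.2 is a Farkas lemma.
- Moving a solution of a perturbed program back into the unperturbed feasible set is a device from the sensitivity analysis of Gauvin, Tolle and Dubeau [6, 7].
- The short $L_1$-estimate in the proof of Theorem 4.1 is a familiar argument for pointwise constraints. It takes the place of the result of Bonnans quoted in [3, Lemma 4.3].

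The simplification comes from keeping the direction of the backward move as an additional unknown of the leader's linearized problem. The follower's multipliers then arise in the same step as all the others. We have not found this arrangement in the literature.

We write $|\cdot|$ for the maximum norm of a vector and put $\|w\|_1:=\int_0^T|w(t)|\,dt$. Inequalities are understood componentwise and, for functions, almost everywhere. A scalar bound on a vector applies to each component. As in [3], $\Psi$ is *inner semicontinuous* at a point $(\hat z,\hat y)$ of its graph if every sequence $z_l\to\hat z$ admits a sequence $y_l\to\hat y$ with $y_l\in\Psi(z_l)$ for large $l$.

The parameter $\varepsilon$ runs through $1,\frac12,\frac13,\dots$, and assertions involving it are meant for all sufficiently small $\varepsilon$. If a mapping $\chi$ between Banach spaces is continuously differentiable near $\hat\omega$, the mean value inequality gives

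$$
\chi\bigl(\omega_\varepsilon+\varepsilon d+o(\varepsilon)\bigr)=\chi(\omega_\varepsilon)+\varepsilon\chi'(\hat\omega)d+o(\varepsilon)\qquad\text{whenever }\omega_\varepsilon\to\hat\omega. \tag{3}
$$

No rate of convergence of $\omega_\varepsilon$ is needed in (3). This is why inner semicontinuity will suffice.

## 2. Smooth equations and linear inequality systems

The first lemma turns approximate solutions of finitely many equations into exact ones.

**Lemma 2.1.**
*Let $W$ be a Banach space and let $\chi$, with values in $\mathbb R^j$, be continuously differentiable near $\hat\omega\in W$. Let $N\colon\mathbb R^j\to W$ be a linear right inverse of $\chi'(\hat\omega)$. If $\omega_\varepsilon\to\hat\omega$ and $\chi(\omega_\varepsilon)=o(\varepsilon)$, then $\chi(\omega_\varepsilon+Nc_\varepsilon)=0$ for some $c_\varepsilon=o(\varepsilon)$.*

*Proof:*
Consider the mapping $c\mapsto c-\chi(\omega_\varepsilon+Nc)$ on the ball $|c|\le2|\chi(\omega_\varepsilon)|$. Its derivative $\bigl(\chi'(\hat\omega)-\chi'(\omega_\varepsilon+Nc)\bigr)N$ has norm at most $\frac12$ there, and the image of $0$ has norm $|\chi(\omega_\varepsilon)|$. So it is a contraction of the ball into itself. Take its fixed point as $c_\varepsilon$. ∎

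Now let $X$ be a real vector space, and let

$$
\ell\colon X\to\mathbb R,\qquad P\colon X\to L^r_\infty[0,T],\qquad Q\colon X\to\mathbb R^i,\qquad R\colon X\to\mathbb R^j
$$

be linear mappings.

**Definition 2.1.** (Strict direction)
An element $d\in X$ is a *strict direction* if $Rd=0$ and there is $\gamma>0$ with $Pd\le-\gamma$ and $Qd\le-\gamma$.

**Lemma 2.2.**
*Suppose that a strict direction exists and that $\ell(d)\ge0$ for every strict direction $d$. Then there are a linear functional $\Lambda$ on $L^r_\infty[0,T]$, nonnegative on nonnegative functions, and vectors $\alpha\ge0$ and $\beta$ such that*

$$
\forall d\in X\colon\qquad \ell(d)+\Lambda(Pd)+\alpha^\top Qd+\beta^\top Rd=0. \tag{4}
$$

*Proof:*
Scale a strict direction $\bar d$ so that $P\bar d\le-1$ and $Q\bar d\le-1$. Note that $\ell(\bar d)\ge0$. On $L^r_\infty[0,T]\times\mathbb R^i$ define the sublinear functional

$$
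\pi(w,b):=\min\{c\ge0\mid w\le c,\ b\le c\}.
$$

If $Rd=0$, then $d+c\bar d$ is a strict direction for every $c>\pi(Pd,Qd)$. Hence

$$
\forall d\in\ker R\colon\qquad-\ell(d)\le\ell(\bar d)\,\pi(Pd,Qd).
$$

Applied to $\pm d$, this shows that $\ell$ vanishes on $\ker P\cap\ker Q\cap\ker R$. Therefore $(Pd,Qd)\mapsto-\ell(d)$, for $d\in\ker R$, is a well-defined linear functional on a subspace, and it is dominated by $\ell(\bar d)\pi$.

By the Hahn–Banach theorem it has a linear extension $(w,b)\mapsto\Lambda(w)+\alpha^\top b$ with the same majorant. Since $\pi$ vanishes on nonpositive pairs, $\Lambda$ and $\alpha$ are nonnegative. Finally, $\ell+\Lambda\circ P+\alpha^\top Q$ vanishes on $\ker R$, so it is a linear combination of the components of $R$. ∎

## 3. Partial calmness and its linearization

Let $\Gamma(z)$ be the feasible set of (2), and let $\varphi(z):=\inf\{f(z,y)\mid y\in\Gamma(z)\}$. From now on we fix a local optimal solution $(\hat x,\hat u,\hat y)$ of (1), (2) and put $\hat z:=\hat x(T)$. The following is the partial calmness of the optimal value reformulation, as in [3, Definition 3.2]. The concept goes back to [12].

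**Definition 3.1.** (Partial calmness)
The problem is *partially calm* at $(\hat x,\hat u,\hat y)$ if there are $\rho>0$ and a neighbourhood of $(\hat x,\hat u,\hat y,0)$ such that

$$
Z(x,u,y)-Z(\hat x,\hat u,\hat y)+\rho\kappa\ge0 \tag{5}
$$

for every $(x,u,y,\kappa)$ in this neighbourhood which satisfies the first four constraints of (1), $y\in\Gamma(x(T))$, and $f(x(T),y)-\varphi(x(T))\le\kappa$.

Jacobians written without arguments are evaluated at the reference point. For instance, $\nabla_yg$ means $\nabla_yg(\hat z,\hat y)$, and $\nabla_uF$ is the function $t\mapsto\nabla_uF(t,\hat x(t),\hat u(t))$. For $\chi\in\{f,g,h\}$ we abbreviate $\nabla\chi[b,e]:=\nabla_z\chi\,b+\nabla_y\chi\,e$. We put $\hat G(t):=G(t,\hat u(t))$, and $g_I$ denotes the vector of those components of $g$ which vanish at $(\hat z,\hat y)$.

The derivatives of the data are uniformly continuous on compact sets. Hence $Z$ and the superposition operators generated by $F$ and $G$ on $L_\infty$ are continuously differentiable. So is the mapping

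$$
W^n_{1,\infty}[0,T]\times L^m_\infty[0,T]\ni(x,u)\mapsto\bigl(\dot x-F(\cdot,x,u),\,x(0)-x_0\bigr)\in L^n_\infty[0,T]\times\mathbb R^n.
$$

Its partial derivative $\xi\mapsto(\dot\xi-\nabla_xF\,\xi,\ \xi(0))$ has a bounded inverse, by variation of constants. The implicit function theorem thus provides a continuously differentiable control-to-state mapping $S$ near $\hat u$ with $S(\hat u)=\hat x$. The derivative $\xi_v:=S'(\hat u)v$ solves

$$
\dot\xi_v=\nabla_xF\,\xi_v+\nabla_uF\,v,\qquad\xi_v(0)=0. \tag{6}
$$

If $\Phi$ is the fundamental matrix, given by $\dot\Phi=\nabla_xF\,\Phi$ and $\Phi(0)=I_n$, then

$$
\xi_v(t)=\Phi(t)\int_0^t\Phi^{-1}\nabla_uF\,v\,dt',\qquad\text{and so}\qquad\max_t|\xi_v(t)|\le\mathrm{const}\cdot\|v\|_1. \tag{7}
$$

We write $Ev:=\xi_v(T)$.

We now specify the data for Lemma 2.2. Let $X:=L^m_\infty[0,T]\times L_\infty[0,T]\times\mathbb R^k\times\mathbb R^k$. For $d=(v,\tau,e_1,e_2)\in X$, and with $\rho$ from (5), put

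$$
\begin{aligned}
\ell(d)&:=Z'(\hat x,\hat u,\hat y)[\xi_v,v,e_1]+\rho\,\nabla_yf\,(e_1+e_2),\\
Pd&:=\tau\hat G+\nabla_uG\,v,\\
Qd&:=\bigl(\nabla g_I[Ev,e_1],\ \nabla g_I[-Ev,e_2]\bigr),\\
Rd&:=\bigl(\nabla H\,Ev,\ \nabla h[Ev,e_1],\ \nabla h[-Ev,e_2]\bigr),
\end{aligned}
\tag{8}
$$

where

$$
Z'(\hat x,\hat u,\hat y)[\xi,v,e]=\nabla_xF_0\,\xi(T)+\nabla_yF_0\,e+\int_0^T\bigl(\nabla_xF_1\,\xi+\nabla_uF_1\,v+\nabla_yF_1\,e\bigr)\,dt.
$$

The variation $v$ of the control shifts the final state in the direction $Ev$. The vector $e_1$ carries $\hat y$ forward to a feasible point of the shifted lower level problem. The vector $e_2$ carries a solution of that problem back into $\Gamma(\hat z)$. The scalar function $\tau$ accounts for the slack in the control constraint.

**Lemma 3.1.**
*Let the problem be partially calm at $(\hat x,\hat u,\hat y)$, let $\Psi$ be inner semicontinuous at $(\hat z,\hat y)$, and let $\nabla H\circ E$ and $\nabla_yh$ be surjective. Then $\ell(d)\ge0$ for every strict direction $d$ of (8).*

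*Proof:*
Let $d=(v,\tau,e_1,e_2)$ be a strict direction.

*The leader's variation.* Since $\nabla H\,Ev=0$, the mapping $u\mapsto H(S(u)(T))$ has the value $o(\varepsilon)$ at $\hat u+\varepsilon v$. Its derivative at $\hat u$ is the surjection $\nabla H\circ E$. Lemma 2.1 yields

$$
u_\varepsilon=\hat u+\varepsilon v+o(\varepsilon),\qquad x_\varepsilon:=S(u_\varepsilon)=\hat x+\varepsilon\xi_v+o(\varepsilon),\qquad z_\varepsilon:=x_\varepsilon(T)=\hat z+\varepsilon Ev+o(\varepsilon)
$$

with $H(z_\varepsilon)=0$. The control constraint holds as well. Indeed, $\hat G\le0$ and $Pd\le-\gamma$ give, with a remainder measured in $L_\infty$,

$$
G(\cdot,u_\varepsilon)=(1-\varepsilon\tau)\hat G+\varepsilon Pd+o(\varepsilon)\le0.
$$

*The follower's two variations.* By inner semicontinuity, choose $y^*_\varepsilon\in\Psi(z_\varepsilon)$ with $y^*_\varepsilon\to\hat y$. For any points

$$
y^1_\varepsilon=\hat y+\varepsilon e_1+o(\varepsilon),\qquad y^2_\varepsilon=y^*_\varepsilon+\varepsilon e_2+o(\varepsilon)
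$$

and each $\chi\in\{f,g,h\}$, formula (3) gives

$$
\begin{aligned}
\chi(z_\varepsilon,y^1_\varepsilon)&=\chi(\hat z,\hat y)+\varepsilon\nabla\chi[Ev,e_1]+o(\varepsilon),\\
\chi(\hat z,y^2_\varepsilon)&=\chi(z_\varepsilon,y^*_\varepsilon)+\varepsilon\nabla\chi[-Ev,e_2]+o(\varepsilon).
\end{aligned}
\tag{9}
$$

For $\chi=h$ both right-hand sides are $o(\varepsilon)$, because $Rd=0$. As $\nabla_yh$ is surjective, $\nabla h$ has a right inverse with values in $\{0\}\times\mathbb R^k$. By Lemma 2.1 we can therefore choose the remainders in $y^1_\varepsilon$ and $y^2_\varepsilon$ so that $h(z_\varepsilon,y^1_\varepsilon)=h(\hat z,y^2_\varepsilon)=0$.

At these two points $g_I$ is negative by (9) and $Qd<0$. The other components of $g$ are negative by continuity. Thus $y^1_\varepsilon\in\Gamma(z_\varepsilon)$ and $y^2_\varepsilon\in\Gamma(\hat z)$.

*The comparison.* We have $\varphi(z_\varepsilon)=f(z_\varepsilon,y^*_\varepsilon)$, and $f(\hat z,\hat y)\le f(\hat z,y^2_\varepsilon)$ because $\hat y\in\Psi(\hat z)$. Adding the two lines of (9) for $\chi=f$, we obtain

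$$
\begin{aligned}
0\le\kappa_\varepsilon&:=f(z_\varepsilon,y^1_\varepsilon)-\varphi(z_\varepsilon)\\
&\le\bigl[f(z_\varepsilon,y^1_\varepsilon)-f(\hat z,\hat y)\bigr]+\bigl[f(\hat z,y^2_\varepsilon)-f(z_\varepsilon,y^*_\varepsilon)\bigr]\\
&=\varepsilon\nabla_yf\,(e_1+e_2)+o(\varepsilon).
\end{aligned}
$$

Hence (5) applies to $(x_\varepsilon,u_\varepsilon,y^1_\varepsilon,\kappa_\varepsilon)$ and gives $0\le\varepsilon\ell(d)+o(\varepsilon)$. ∎

## 4. The linearized maximum principle

We recall the two constraint qualifications used in [3].

**Definition 4.1.** (MFCQ)
Problem (2) satisfies *MFCQ with respect to $y$* at $(\hat z,\hat y)$ if $\nabla_yh$ has rank $q$ and some $\bar e\in\mathbb R^k$ satisfies $g(\hat z,\hat y)+\nabla_yg\,\bar e<0$ and $\nabla_yh\,\bar e=0$.

**Definition 4.2.** (Upper level regularity)
The point $(\hat x,\hat u,\hat y)$ is *upper level regular* if, for some $\bar v\in L^m_\infty[0,T]$ and some number $a>0$,

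(a) $\hat G+\nabla_uG\,\bar v\le-a$,

(b) $\int_0^T\Phi^{-1}\nabla_uF\,\bar v\,dt=0$,

(c) the differential equation in (6) is controllable on $[0,T]$,

(d) $\nabla H$ has rank $s$.

This is [3, Definition 4.1], written in terms of the difference $\bar v$ between the control used there and $\hat u$. By (7), condition (b) says that $E\bar v=0$. Conditions (c) and (d) make $E$ and $\nabla H\circ E$ surjective.

**Theorem 4.1.** (Linearized Pontryagin Maximum Principle, [3])
*Let $(\hat x,\hat u,\hat y)$ be an upper level regular local optimal solution of (1), (2) at which the problem is partially calm. Suppose that, at $(\hat z,\hat y)$, problem (2) satisfies MFCQ with respect to $y$ and $\Psi$ is inner semicontinuous. Then there are $\vartheta\in W^n_{1,\infty}[0,T]$, a nonnegative $\lambda\in L^r_\infty[0,T]$, a number $\rho>0$, nonnegative $\lambda_1,\lambda_2\in\mathbb R^p$, and $\nu\in\mathbb R^s$, $\mu_1,\mu_2\in\mathbb R^q$ with the following properties.*

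*(i) Adjoint condition*
$$
-\dot\vartheta^\top=\vartheta^\top\nabla_xF-\nabla_xF_1\quad\text{a.e.} \tag{10}
$$

*(ii) Transversality condition*
$$
\vartheta(T)^\top=(\rho\lambda_2-\lambda_1)^\top\nabla_zg+(\rho\mu_2-\mu_1)^\top\nabla_zh-\nabla_xF_0-\nu^\top\nabla H. \tag{11}
$$

*(iii) Complementarity condition*
$$
\lambda_1^\top g(\hat z,\hat y)=0,\qquad\lambda^\top\hat G=0\quad\text{a.e.} \tag{12}
$$

*(iv) Lower level optimality condition*
$$
\nabla_yf+\lambda_2^\top\nabla_yg+\mu_2^\top\nabla_yh=0,\qquad\lambda_2^\top g(\hat z,\hat y)=0. \tag{13}
$$

*(v) Linearized maximum condition*
$$
\vartheta^\top\nabla_uF-\nabla_uF_1-\lambda^\top\nabla_uG=0\quad\text{a.e.} \tag{14}
$$

*(vi) Multiplier condition*
$$
\nabla_yF_0+\rho\nabla_yf+\lambda_1^\top\nabla_yg+\mu_1^\top\nabla_yh=-\int_0^T\nabla_yF_1\,dt. \tag{15}
$$

*Proof:*
*Existence of the multipliers.* Take $\rho$ from (5). Since $E\bar v=0$, condition (a) and MFCQ show that $(\bar v,1,\bar e,\bar e)$ is a strict direction of (8). By Lemmas 3.1 and 2.2, identity (4) holds with some $\Lambda\ge0$, $\alpha\ge0$ and $\beta$.

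*The functional $\Lambda$ has a bounded density.* For $w\in L^r_\infty[0,T]$ put $\sigma(t):=|w(t)|/a$ and $d_w:=(\sigma\bar v,\sigma,0,0)$. Condition (a) gives

$$
w+Pd_w=w+\sigma(\hat G+\nabla_uG\,\bar v)\le0.
$$

The nonnegativity of $\Lambda$, identity (4) and the estimate in (7) now yield

$$
\Lambda(w)\le-\Lambda(Pd_w)=\ell(d_w)+\alpha^\top Qd_w+\beta^\top Rd_w\le C\|\sigma\bar v\|_1\le C'\|w\|_1
$$

with constants independent of $w$. Here we used that $\ell$, $Q$ and $R$ do not depend on $\tau$. The same bound holds for $-w$, so $\Lambda$ extends continuously to $L^r_1[0,T]$. Hence $\Lambda(w)=\int_0^T\lambda^\top w\,dt$ for some $\lambda\in L^r_\infty[0,T]$, and $\lambda\ge0$ because $\Lambda$ is nonnegative.

*Reading off the conditions.* Split $\alpha=(\lambda_1,\rho\lambda_2)$ and $\beta=(\nu,\mu_1,\rho\mu_2)$ according to (8). Extend $\lambda_1$ and $\lambda_2$ by zeros at the inactive components of $g$, so that $\lambda_1^\top g(\hat z,\hat y)=\lambda_2^\top g(\hat z,\hat y)=0$. Define $\vartheta\in W^n_{1,\infty}[0,T]$ as the solution of the linear terminal value problem (10), (11). Collecting terms in (4) and using (11), we find for all $(v,\tau,e_1,e_2)\in X$:

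$$
\begin{aligned}
0={}&\int_0^T\tau\,\lambda^\top\hat G\,dt\\
&+\rho\bigl(\nabla_yf+\lambda_2^\top\nabla_yg+\mu_2^\top\nabla_yh\bigr)e_2\\
&+\Bigl(\nabla_yF_0+\int_0^T\nabla_yF_1\,dt+\rho\nabla_yf+\lambda_1^\top\nabla_yg+\mu_1^\top\nabla_yh\Bigr)e_1\\
&+\int_0^T\bigl(\nabla_xF_1\,\xi_v+\nabla_uF_1\,v+\lambda^\top\nabla_uG\,v\bigr)\,dt-\vartheta(T)^\top\xi_v(T).
\end{aligned}
$$

The four lines are linear in four independent variables, so each vanishes identically. The first three give (12), (13) and (15).

By (6) and (10) we have $\frac{d}{dt}(\vartheta^\top\xi_v)=\nabla_xF_1\,\xi_v+\vartheta^\top\nabla_uF\,v$. Since $\xi_v(0)=0$, the last line becomes

$$
\int_0^T\bigl(\nabla_uF_1+\lambda^\top\nabla_uG-\vartheta^\top\nabla_uF\bigr)v\,dt=0\qquad\text{for all }v\in L^m_\infty[0,T].
$$

This is (14). ∎

The proof uses less than upper level regularity.

**Remark 4.1.**
Theorem 4.1 remains true, with all other hypotheses kept, if (b), (c) and (d) are replaced by the requirement that $\nabla H\circ E$ be surjective and $\nabla H\,E\bar v=0$.

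Only the existence of a strict direction has to be checked again. Choose $e_0$ with $\nabla h[E\bar v,e_0]=0$, which is possible because $\nabla_yh$ is surjective. Then $(\bar v,\,1,\,e_0+c\bar e,\,-e_0+c\bar e)$ is a strict direction for large $c$.

In particular, (b), (c) and (d) can be dropped when there is no terminal constraint. For example, take $\dot x=u$, $G(t,u)=u$, $\hat u=0$ and a free final state. The weaker requirement holds with $\bar v=-1$, whereas (a) and (b) are incompatible.

**Remark 4.2.**
We have taken the terminal constraint to be an equation, as it is in the optimal value reformulation and in the proof of [3]. Theorem 4.1 also holds verbatim for the constraint $H(x(T))\le0$. Replacing this constraint by $H(x(T))-H(\hat z)=0$ shrinks the feasible sets in (1) and in Definition 3.1 and keeps the reference point, so all hypotheses are preserved.
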